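# Targeted Advertising under Random Transparency

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many of a campaign's ads must a voter see before targeting stops working? A challenger sends verifiable ads to $n$ equal-sized audiences of expressive voters. Each voter sees her own ad and $k$ others, drawn uniformly at random and labeled with their audiences. I show that the gain from targeting is an overfitting gap: the challenger's vote share never exceeds the expected share of the largest convincible coalition in a random sample of $k+1$ audiences. If public advertising falls short by a margin $\delta\ge 1/n$ and a no-ties condition holds, he can win exactly when this bound exceeds the quota, with or without commitment. With quadratic voters and $d$ policy dimensions, order $d/\delta^2$ ads per voter make the election unwinnable, however many ads are run, and this order is necessary in the worst case. Representative sampling is essential. If different types of voters sample from different distributions, however close, then sufficiently large samples fail to protect the election once audiences are numerous enough.

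**Keywords:** Persuasion, verifiable information, targeted advertising, transparency, elections

**JEL classification:** D72, D82, D83

## 1. Introduction

Two years after the 2016 Brexit referendum, 1,433 targeted ads of the Vote Leave campaign were released to a parliamentary committee. Concern about such campaigns has led to proposals that platforms publish every political ad together with its audience (Wood and Ravel, 2018). Titova (2025), from whom I take the example, gives these proposals a foundation. In her model, a challenger who makes different true statements to left and right voters can beat a status quo at the median. He cannot do so if everyone sees all of his ads.

But no voter reads 1,433 ads, and existing theory suggests that reading some of them may achieve nothing. A committed sender who knows who sees what loses nothing from spillovers, as long as no receiver sees everything that another one sees (Galperti and Perego, 2025; Babichenko et al., 2022).

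This paper shows that a bounded amount of *unpredictable* transparency is enough, and determines how much. The electorate consists of $n$ equal-sized audiences. The challenger privately learns his policy outcome and sends one verifiable ad to each audience. Every voter sees her own ad and the ads of $k$ other audiences, chosen uniformly at random, and knows which audience received which ad. She then votes for the option she prefers. The challenger wins if his vote share exceeds a quota $q$.

The analysis rests on a symmetry. A voter who sees the ads of a set $U$ of $k+1$ audiences is equally likely to belong to any one of them, and her belief does not depend on which. The voters who see $U$ therefore share a belief, and they form a random sample of the electorate. The most the challenger can do is give them the belief that suits the largest part of that sample. Call a coalition *convincible* if some common belief makes all its members approve. His vote share is then at most

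$$\Gamma_k=\mathbb E\big[\text{share of the largest convincible coalition in a sample of } k+1 \text{ audiences}\big].$$

Under public advertising the ceiling is $\Gamma_{\rm pub}$, the share of the largest convincible coalition in the population. The difference between the two is what a statistician would call overfitting.

My main results concern elections that public advertising cannot win, so that the margin $\delta=q-\Gamma_{\rm pub}$ is nonnegative.

- **I. The threshold is exact.** For arbitrary preferences satisfying a no-ties condition, and $\delta\ge1/n$, the challenger can win if and only if $\Gamma_k>q$ (Theorem 1). Impossibility holds even if he can commit to any information structure. Possibility requires only verifiable messages.
- **II. Dimension determines the number of ads needed.** With quadratic voters in $d$ dimensions and $\delta>0$, order $d/\delta^2$ ads per voter suffice, whatever the prior and the number of audiences. Some electorates require that many (Theorem 2).
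- **III. Transparency acts as a limit on targeting.** In Titova's one-dimensional environment, the challenger's best equilibrium odds equal those of a committed sender who must address random groups of $k+1$ audiences (Theorem 3).

Consider an example with simple majority, quadratic preferences, and a policy outcome uniform on $[-1,1]$. Forty percent of voters have bliss point $-0.2$, forty percent have bliss point $0.2$, and the rest are at the status quo, $0$. As the number of audiences grows, Proposition 1 gives the following limits.

| Other ads seen, $k$ | 0 | 1 | 5 | 11 | 12 |
|---|---|---|---|---|---|
| Ceiling on vote share | 80.0% | 64.0% | 54.5% | 50.3% | 49.9% |
| Best odds of winning | 36.4% | 29.3% | 23.5% | 20.2% | 0 |

Eleven ads leave the challenger a one-in-five chance. Twelve leave him none, however many ads he runs.

The protection depends on the sample being representative. Suppose each type of voter samples from a slightly different distribution, tilted toward her own side or toward the other. A large sample then identifies its viewer's type. When audiences are numerous enough, the challenger can once more tell each type a different story (Proposition 2). More transparency can thus turn an unwinnable election into a winnable one.

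The closest work on random spillovers is Haghtalab, Qiao and Yang (2025), whose "$k$-Erdős–Rényi" model is the sampling rule used here. They study a committed sender with a binary state, concentrate on action recommendations, and bound the factor by which leaks reduce his payoff. I allow arbitrary messages and voters with opposing interests, and find the exact point at which his odds vanish. Kerman and Tenev (2021) study persuasion of voters on a known network. The extreme cases of public and private persuasion are studied by Alonso and Câmara (2016), Arieli and Babichenko (2019), and Chan et al. (2019).

Several tools are borrowed. Galperti and Perego (2025) and Babichenko et al. (2022) use secret sharing to undo spillovers. Titova and Zhang (2025) show how to purify an experiment and support it as a disclosure equilibrium. Lemma 2 combines these two ideas. The symmetry argument resembles leave-one-out arguments in learning theory (Haussler, Littlestone and Warmuth, 1994), and the bound on sampling error is standard. To my knowledge, the link between targeting and overfitting, and the results built on it, are new.

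For regulation, the analysis suggests that an ad archive can work without being read in full. A platform can show each voter a small, labeled, uniform sample from it. Drawing that sample requires no knowledge of anyone's politics.

## 2. Model

A challenger (he) faces a unit mass of voters (she). The voters are divided into audiences $N=\{1,\dots,n\}$, each of mass $1/n$. All voters in audience $i$ have type $v_i$, and $V=\{v_i:i\in N\}$. Several audiences may have the same type. For $C\subseteq V$ and nonempty $U\subseteq N$, let
$$f_U(C)=\frac{|\{i\in U: v_i\in C\}|}{|U|},\qquad f=f_N .$$
Fix $k\in\{0,\dots,n-1\}$. The timing is as follows.

1. The challenger observes his policy outcome $x$ in a compact set $X$ of a Euclidean space. The common prior $\mu_0$ is atomless.
2. He sends each audience $i$ an ad $m_i$, a Borel subset of $X$ containing $x$.
3. Each voter observes $m_U=(m_i)_{i\in U}$ for a set $U$ of $k+1$ audiences that includes her own. I call $U$ her *view*. Views are independent of $x$ and of the ads.
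4. Each voter approves or rejects. The challenger gets $1$ if the mass of approvals exceeds $q\in[1/2,1)$, and $0$ otherwise.

Voting is expressive. Type $v$ has a bounded Borel net payoff from approval, $\alpha_v(x)$, and approves when its expectation is nonnegative.

An *exposure* $p$ gives the mass $p(C,U)$ of voters who have a type in $C$ and view $U$. The *mass of the view* is $p(V,U)$. As usual with a continuum, realized masses equal expected masses. Under *uniform sampling*, each voter draws her $k$ other audiences uniformly without replacement. Every pair $(i,U)$ with $i\in U$ is then equally likely, so
$$p(C,U)=f_U(C)\Big/\binom n{k+1}.\tag{1}$$
Advertising is private when $k=0$ and public when $k=n-1$.

*Equilibrium* means weak perfect Bayesian equilibrium in which each belief is supported on the intersection of the ads observed. The challenger's *odds* are his ex-ante probability of winning, and his *best odds* are their supremum over equilibria. An election is *winnable* if his best odds are positive.

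A *campaign* is any joint distribution of $x\sim\mu_0$ and ads $(m_i)$, taking values in arbitrary measurable spaces, to which voters respond by Bayes' rule. Campaigns describe what the challenger could do with commitment and no verifiability requirement. Every equilibrium induces a campaign.

**Definition 1.** A set $C\subseteq V$ is *convincible* if there is a Borel $h:X\to[0,1]$ with $\int h\,d\mu_0>0$ and $\int\alpha_vh\,d\mu_0\ge0$ for all $v\in C$. The family of convincible sets is $\mathcal C$.

**Assumption 1 (no ties).** For each $C\in\mathcal C$, the function $h$ can be chosen so that $\int\alpha_vh\,d\mu_0>0$ for all $v\in C$.

The assumption holds in my two leading environments. In both, $\mu_0$ has full support, types are bliss points in $X$, and the status quo is $0$.

In the *Euclidean environment*, $X=[-1,1]^d$ and $\alpha_v(x)=2v\cdot x-|x|^2$. Here $C$ is convincible if and only if $C\subseteq\{v:v\cdot u>0\}$ for some vector $u$. For necessity, take $u=\int xh\,d\mu_0$. For sufficiency, note that all such types strictly approve every outcome near $\varepsilon u$ when $\varepsilon>0$ is small.

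In the *one-dimensional environment* of Titova (2025), $X=[-1,1]$. Each $\alpha_v$ is continuous, vanishes at $0$, and is strictly increasing below $v$ and strictly decreasing above $v$. Types $v<0$ are *left* and types $v>0$ are *right*, with total masses $\ell$ and $r$. Under every belief other than the point mass at $0$:

- **(SC1)** a left type and a right type do not both approve;
- **(SC2)** if a type approves, so does every type on the same side that is further from $0$.

Here the convincible sets are the sets of left types and the sets of right types. Indeed, type $0$ dislikes every $x\neq0$, and (SC1) excludes mixed sets. All types on one side strictly like outcomes slightly to that side of $0$.

## 3. Analysis

For an exposure $p$, define the *ceiling*
$$\Gamma(p)=\sum_U\max_{C\in\mathcal C}p(C,U),$$
where sums over $U$ run over all sets of $k+1$ audiences. By (1), the ceiling under uniform sampling is
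$$\Gamma_k=\mathbb E\max_{C\in\mathcal C}f_U(C),$$
with $U$ uniformly distributed. Let $\Gamma_{\rm pub}=\Gamma_{n-1}=\max_{C\in\mathcal C}f(C)$, and call $\delta=q-\Gamma_{\rm pub}$ the *margin*.

**Lemma 1.** *Fix a campaign and let $C_U=\{v\in V:\mathbb E[\alpha_v(x)\mid m_U]\ge0\}$. Almost surely, every $C_U$ is convincible and the vote share is $\sum_Up(C_U,U)$.*

**Proof.** A voter's audience and view carry no information about $x$ or the ads. Her posterior is therefore obtained by conditioning on $m_U$, whichever audience in $U$ is her own. This gives the vote share.

Suppose the event $E=\{C_U=C\}$ has positive probability, and put $h(x)=\mathbb P(E\mid x)$. For $v\in C$,
$$\int\alpha_vh\,d\mu_0=\mathbb E\big[\mathbf 1_E\,\mathbb E[\alpha_v(x)\mid m_U]\big]\ge0 .$$
Thus $C\in\mathcal C$. ∎

Now imagine that the challenger could speak to each view separately. A *briefing* is a finitely valued random vector $(s_U)$, jointly distributed with $x$, of which voters with view $U$ observe only $s_U$. For a briefing, write $C_U=\{v:\mathbb E[\alpha_v(x)\mid s_U]\ge0\}$. The briefing *wins* when $\sum_Up(C_U,U)>q$.

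Let $F(x)=\{v:\alpha_v(x)\ge0\}$ be the set of types who approve under complete information. A briefing is *credible* if, almost surely on the event that it loses,
$$\sum_Up\big(C_U\cup F(x),U\big)\le q.\tag{2}$$
This says that a losing challenger would still lose if he added every voter who likes his true policy outcome.

**Lemma 2.** *Every briefing has the same odds as some campaign. Every credible briefing has the same odds as some pure-strategy equilibrium.*

**Proof.** *Splitting the signals.* Identify the values of each $s_U$ with elements of a cyclic group $\mathbb Z_M$. Given $(x,s)$, and independently across $U$, draw $(\xi_{U,i})_{i\in U}$ uniformly among the vectors that sum to $s_U$. Send audience $i$ the list $t_i=(\xi_{U,i})_{U\ni i}$.

A voter with view $U$ recovers $s_U$ from $t_U=(t_i)_{i\in U}$. Any other view $U'$ has the same size, so $U'\cap U$ is a proper subset of $U'$. The entries $(\xi_{U',i})_{i\in U'\cap U}$ are therefore uniform whatever $(x,s)$ is. Hence the law of $t_U$ given $(x,s)$ depends only on $s_U$, and $\mathbb E[\alpha_v\mid t_U]=\mathbb E[\alpha_v\mid s_U]$. This proves the first claim.

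*Purification.* I use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Since $\mu_0$ is atomless and $t=(t_i)$ is finitely valued, for any finite family of bounded Borel functions $\varphi$ there is a Borel map $\tau$ such that
$$\int\varphi\,\mathbf 1\{\tau=\bar t\}\,d\mu_0=\mathbb E\big[\varphi(x)\mathbf 1\{t=\bar t\}\big]\quad\text{for all }\varphi\text{ and }\bar t.$$
Apply it to the functions $\alpha_v$ and the indicators of the sets $\{F=C\}$. Then $(\tau(x),F(x))$ has the same law as $(t,F(x))$. Moreover, conditioning on a value of $\tau_U$ gives the same expected payoffs as conditioning on that value of $t_U$.

Let $X_0$ be the union of those sets $\{\tau=\bar t,\ F=C\}$ that have positive measure, so $\mu_0(X_0)=1$. Winning and condition (2) depend only on $(t,F(x))$. So, with $t$ replaced by $\tau(x)$, every $x\in X_0$ either wins or satisfies (2).

*Strategy and beliefs.* A challenger with $x\in X_0$ sends
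$$m_i(x)=\{y\in X_0:\tau_i(y)=\tau_i(x)\}.$$
A challenger with $x\notin X_0$ sends $\{x\}$ to everyone.

Call an observation *regular* if it equals $(m_i(y))_{i\in U}$ for some $y\in X_0$. Its intersection then has positive measure and is exactly the set of challengers who send it. Voters condition the prior on that set, so the approving types are those of the briefing. After any other observation, type $v$ believes in a point of the intersection at which $\alpha_v<0$, if there is one, and in any point of it otherwise.

*No profitable deviations.* Let challenger $x$ send any feasible ads. If a view's observation is regular, then $x\in m_i(y)$ for all $i\in U$. Hence $x\in X_0$, and these are his own equilibrium ads. If it is not regular, only types in $F(x)$ can approve, because the intersection contains $x$.

A challenger in $X_0$ thus obtains at most the left side of (2). He either wins already or cannot win. A challenger outside $X_0$ obtains at most $f(F(x))$, which is what he gets by revealing $x$. ∎

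### Winnable Elections

**Theorem 1.** *Fix an exposure $p$.*

1. *In every campaign, the vote share is almost surely at most $\Gamma(p)$. If $\Gamma(p)\le q$, the challenger's odds are zero.*
2. *Suppose Assumption 1 holds, $\delta>0$, and no view has mass above $\delta$. If $\Gamma(p)>q$, there is a pure-strategy equilibrium with odds at least $c\delta$, where $c>0$ depends only on $\mu_0$ and $(\alpha_v)_{v\in V}$.*

*In particular, under uniform sampling, Assumption 1 and $\delta\ge1/n$, the election is winnable if and only if $\Gamma_k>q$.*

**Proof.** Part 1 follows from Lemma 1.

For part 2, rescale payoffs so that $|\alpha_v|\le1$. By Assumption 1, there are $\gamma\in(0,1]$ and functions $h_C:X\to[0,1]$ with $\int\alpha_vh_C\,d\mu_0\ge\gamma$ whenever $v\in C\in\mathcal C$. For each view, choose $D_U\in\mathcal C$ maximizing $p(\cdot,U)$.

*Batches.* Start with each view in its own batch. Keep merging two batches whenever they have the same $D_U$ and their combined mass is at most $\delta$. At the end, each convincible set has at most one batch of mass $\delta/2$ or less. The number of batches therefore satisfies
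$$J\le|\mathcal C|+2/\delta\le(|\mathcal C|+2)/\delta .$$

*The briefing.* Let $\varepsilon=\gamma/(\gamma+J)$. With probability $\varepsilon$, independently of $x$, tell every view "yes." Otherwise pick a batch uniformly at random, let $D$ be its convincible set, and tell the views in it "yes" with probability $h_D(x)$. Every view not told "yes" is told $F(x)$.

After the signal $F(x)$, exactly the types in $F(x)$ approve. After "yes," every $v\in D_U$ approves, because
$$\mathbb E\big[\alpha_v(x)\mathbf 1\{s_U=\text{yes}\}\big]\ge-\varepsilon+(1-\varepsilon)\gamma/J=0 .$$
So with probability $\varepsilon$ the vote share is at least $\Gamma(p)>q$.

*Credibility.* Almost surely $F(x)\in\mathcal C$, as one sees by taking $h=\mathbf 1\{F=C\}$ in Definition 1. When a single batch is picked, the left side of (2) is therefore at most $f(F(x))+\delta\le q$. Lemma 2 gives an equilibrium with odds
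$$\varepsilon\ge\frac{\gamma}{2J}\ge\frac{\gamma\,\delta}{2|\mathcal C|+4}.$$

For the last claim, uniform views have mass at most $1/n$ when $k\le n-2$. When $k=n-1$, we have $\Gamma_k<q$ and part 1 applies. ∎

The constant $c$ depends on neither $n$ nor $k$. So, under the conditions of the theorem, the challenger's odds stay bounded away from zero until the ceiling reaches the quota, and then vanish.

### The Number of Ads Needed

Let $\hat f$ be the empirical distribution of $k+1$ independent draws from $f$, and let $\bar\Gamma_k=\mathbb E\max_{C\in\mathcal C}\hat f(C)$. Given the type shares, $\bar\Gamma_k$ does not depend on $n$. Limits as $n\to\infty$ with fixed shares are taken along values of $n$ compatible with those shares.

The *VC dimension* of a family $\mathcal H$ of subsets of $V$ is the largest size of a set $T$ such that every subset of $T$ equals $T\cap C$ for some $C\in\mathcal H$.

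**Lemma 3.** *Under uniform sampling, $\Gamma_k$ is nonincreasing in $k$, and*
$$0\le\bar\Gamma_k-\Gamma_k\le \frac{k(k+1)}{2n}.$$
*There is an absolute constant $K$ such that, for every family $\mathcal H$ of VC dimension at most $d$, where $d\ge1$,*
$$\mathbb E\max_{C\in\mathcal H}\big(f_U(C)-f(C)\big)\le K\sqrt{d/(k+1)}.\tag{3}$$

**Proof.** Delete a uniformly chosen element of $U$ to obtain $U'$. Then $f_U=\mathbb E[f_{U'}\mid U]$, and Jensen's inequality gives monotonicity.

The comparison with independent draws goes back to Hoeffding (1963). Draw $k+1$ audiences independently and uniformly, and complete the distinct ones to a set $U$ of size $k+1$ uniformly at random. By symmetry, $U$ is uniform and $\mathbb E[\hat f\mid U]=f_U$. Hence $\mathbb E\,\Phi(f_U)\le\mathbb E\,\Phi(\hat f)$ for every convex $\Phi$. Also, $\hat f=f_U$ unless a draw repeats, which has probability at most $k(k+1)/(2n)$. This proves both bounds on $\bar\Gamma_k-\Gamma_k$.

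It also reduces (3) to the standard inequality $\mathbb E\max_{C\in\mathcal H}|\hat f(C)-f(C)|\le K\sqrt{d/(k+1)}$ (Vershynin, 2018, Theorem 8.3.23). ∎

**Theorem 2.** *Let sampling be uniform.*

1. *Suppose $\delta>0$ and the maximal convincible sets have VC dimension at most $d$, where $d\ge1$. This dimension bound holds in the $d$-dimensional Euclidean environment. If*
$$k+1\ge K^2d/\delta^2,$$
*the challenger's odds are zero in every campaign.*
2. *For every $d\ge1$ and rational $\delta\in(0,1/8]$, there are type shares in the $d$-dimensional Euclidean environment with margin $\delta$ under simple majority and the following property. Whenever*
$$k+1<d/(24\delta^2),$$
*the challenger's best odds are bounded away from zero for all large $n$.*

**Proof.** For part 1, apply (3) to the maximal convincible sets to get $\Gamma_k\le\Gamma_{\rm pub}+\delta=q$, and use Theorem 1.

In the Euclidean environment these sets have the form $\{v:v\cdot u>0\}$. Any $d+1$ vectors satisfy a relation $\sum_j\lambda_jv_j=0$ with some $\lambda_j>0$. No $u$ can then have $v_j\cdot u>0$ exactly when $\lambda_j>0$. So the VC dimension is at most $d$.

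For part 2, give mass $2\delta$ to type $0$ and divide the rest equally among the $2d$ unit vectors $\pm e_1,\dots,\pm e_d$. A maximal convincible set contains one vector from each pair. Hence $\Gamma_{\rm pub}=1/2-\delta$.

Write $\bar k=k+1$ and $\pi=(1-2\delta)/d$. Among $\bar k$ independent draws, let $S$ be the number equal to $e_1$ minus the number equal to $-e_1$. The best convincible set takes the more frequent vector from each pair, so
$$\bar\Gamma_k=\Gamma_{\rm pub}+\frac{d\,\mathbb E|S|}{2\bar k}.$$
We have $\mathbb ES^2=\bar k\pi$ and
$$\mathbb ES^4=\bar k\pi+3\bar k(\bar k-1)\pi^2\le\bar k\pi\,(1+3\bar k/d).$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. Therefore
$$\bar\Gamma_k-\Gamma_{\rm pub}\ge\frac{1-2\delta}{2\sqrt{1+3\bar k/d}}\ge\frac{3}{8\sqrt{1+3\bar k/d}}>\delta .$$
The last step uses $1+3\bar k/d<1+1/(8\delta^2)\le9/(64\delta^2)$. By Lemma 3, $\Gamma_k>1/2$ for large $n$, and Theorem 1 applies. ∎

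In one dimension, we obtain a median voter theorem with an explicit constant.

**Corollary 1.** *Consider the one-dimensional environment with simple majority, uniform sampling, and $\ell,r<1/2$, so that the status quo is at the median. If $k+1\ge1/(4\delta^2)$, the status quo wins with probability one in every campaign.*

**Proof.** Let $\hat\ell$ and $\hat r$ be the left and right shares under $\hat f$. The variance of $\hat\ell-\hat r$ is at most $1/(k+1)$. Hence
$$\Gamma_k\le\bar\Gamma_k=\frac{\ell+r+\mathbb E|\hat\ell-\hat r|}{2}\le\max\{\ell,r\}+\frac1{2\sqrt{k+1}}\le\frac12 .\qquad∎$$

### The Odds of Winning

The next result describes what the challenger can achieve when voters see too few ads to stop him.

**Theorem 3.** *Fix an exposure $p$.*

1. *The supremum of the odds over campaigns equals the supremum over briefings.*
2. *In the one-dimensional environment with $\ell,r\le q$, both equal the challenger's best equilibrium odds.*

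**Proof.** Given a campaign, set $s_U=C_U$. Whenever $\{C_U=C\}$ has positive probability, $\mathbb E[\alpha_v\mid C_U=C]$ is nonnegative for $v\in C$ and negative for $v\notin C$. This briefing reproduces the campaign's votes. Together with Lemma 2, that proves part 1.

For part 2, take a briefing with $s_U=C_U$ and winning event $W$. By Lemma 2, it suffices to find a credible briefing that also wins on $W$. Give view $U$ the signal "recommend $C_U$" if $W$ occurs or if $\varnothing\ne C_U\subseteq F(x)$. Otherwise give it the distinct signal "the complete-information set is $F(x)$."

*The new briefing wins on $W$.* Fix a nonempty value $C$ of $C_U$. It lies on one side of $0$. Let $v$ be its member closest to $0$. By (SC2), and because $F(0)=V$, having $v\in F(x)$ implies $C\subseteq F(x)$. So the recommendation $C$ has been withdrawn only in states where $\alpha_v(x)<0$. Type $v$ still approves after it, and by (SC2) so does all of $C$.

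*The new briefing is credible.* Suppose $W$ fails and $x<0$. Then $F(x)$ contains only left types. At a view that is told $F(x)$, exactly those types approve. At a view that gets a recommendation, some left type approves, so no right type does by (SC1). Type $0$ does not approve either, since the posterior is atomless. The left side of (2) is thus at most $\ell\le q$. The case $x>0$ is symmetric, and $x=0$ has probability zero. ∎

Under uniform sampling, briefings have a simple reading. Sort the voters into rooms, one for each set of $k+1$ audiences, with those audiences equally represented. The challenger knows who is in each room but must address each room as a whole. Theorem 3 says that showing voters $k$ extra ads is equivalent to imposing this restriction on a committed challenger.

## 4. Baseline Election

To compute the odds, consider the one-dimensional environment with $V=\{L,0,R\}$, where $L<0<R$ and $\ell,r<q$. Let $A_v=\{x:\alpha_v(x)\ge0\}$.

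Fix an exposure with $\Gamma=\Gamma(p)>q$. For $q'\ge q$, let $I(q')=[a,b]$ be the largest interval in $X$ that contains $0$ and satisfies
$$\int_0^b|\alpha_L|\,d\mu_0\le\frac{\Gamma-r}{q'-r}\int_{A_L}\alpha_L\,d\mu_0,\qquad\int_a^0|\alpha_R|\,d\mu_0\le\frac{\Gamma-\ell}{q'-\ell}\int_{A_R}\alpha_R\,d\mu_0 .\tag{4}$$

**Proposition 1.** *In a baseline election with $\Gamma>q$, let $\eta$ be the largest mass of a view. The challenger's best odds are at least $\mu_0\big(I(q+\eta)\cap(A_L\cup A_R)\big)$ and at most $\mu_0\big(I(q)\big)$.*

The proof is in the appendix. Intuitively, a moderately right challenger has the right voters for free and needs $q-r$ more. He gains only at views in which left voters outnumber right voters, and the total gain available there is $\Gamma-r$. So he need only approach a fraction $(q-r)/(\Gamma-r)$ of those views. The less often he approaches a view, the further right the outcomes he can pool with those its left voters like.

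The endpoints in (4) are continuous in $\Gamma$ and $q'$. Under uniform sampling with fixed shares and fixed $k$, we have $\eta\to0$ and $\Gamma\to\bar\Gamma_k$ as $n\to\infty$. Suppose $\bar\Gamma_k>q$ and the interval $I(q)$, computed at $\bar\Gamma_k$, lies in $A_L\cup A_R$. Then the best odds converge to $\mu_0(I(q))$.

As $\Gamma$ falls to $q$, both ratios in (4) fall to one. The limiting interval is the one in Titova (2025, Proposition 2, case 1). In that case, right up to the threshold, the challenger does as well as he would with two perfectly private messages.

For the example in the introduction, let $S_j$ be a random walk with steps $-1,0,1$ of probabilities $0.4,0.2,0.4$. Since $\mathbb E|S_{j+1}|-\mathbb E|S_j|=0.8\,\mathbb P(S_j=0)$,
$$\bar\Gamma_k=0.4+\frac{0.4}{k+1}\sum_{j=0}^k\mathbb P(S_j=0),\qquad\mathbb P(S_j=0)=5^{-j}\sum_{0\le i\le j/2}\frac{j!\,4^i}{i!\,i!\,(j-2i)!}.$$
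This gives $\bar\Gamma_{11}\approx0.50276$ and $\bar\Gamma_{12}\approx0.49875$. For $k\le11$, the limiting odds are $0.2u$, where $u>0$ solves $u^3+3u^2=40(\bar\Gamma_k-0.4)$. For $k\ge12$, the odds are zero for every $n$, by Lemma 3 and Theorem 1.

### Comparative Statics

Under uniform sampling the ceiling never rises with $k$. That can fail when samples depend on the viewer.

Return to general preferences. Under *biased sampling*, a voter of type $v$ draws $k$ types independently from a distribution $H_v$ on $V$. She then draws distinct audiences of those types, other than her own, uniformly at random. I assume that each type has more than $k$ audiences.

**Proposition 2.** *Suppose $\beta=\min_{v\ne w}\|H_v-H_w\|_\infty>0$. Under biased sampling with $k\ge4/\beta$,*
$$\Gamma_0-2|V|e^{-\beta^2k/8}\le\Gamma(p)\le\Gamma_0,$$
*where $\Gamma_0$ is the ceiling under private advertising. Suppose also that the type shares are fixed, Assumption 1 holds, $\delta>0$ and $\Gamma_0>q$. Then for every sufficiently large $k$, the best odds are at least $c\delta$ for all sufficiently large $n$.*

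The proof is in the appendix. The direction of the bias is irrelevant. Showing voters mostly the other side's ads identifies them just as an echo chamber does.

In the example, take distinct $H_L,H_0,H_R$, each within total variation distance $\varepsilon$ of $f$. As $n\to\infty$, the exposure is within $k\varepsilon+o(1)$ of the uniform one. Since $\Gamma(p)$ is a maximum of probabilities of events, $\Gamma(p)\le\bar\Gamma_k+k\varepsilon+o(1)$. For small $\varepsilon$ and large $n$, twelve ads still make the election unwinnable. Yet by Propositions 1 and 2, letting $n\to\infty$ and then $k\to\infty$ brings the best odds back to 36.4%, their level without any transparency.

## 5. Discussion and Conclusion

When voters see a representative sample of a campaign's ads, targeting can exploit only the sampling error. I close with four extensions and some limits of the analysis.

### Individual Voters and Predictable Leaks

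Suppose each audience is a single voter, and uniform views are drawn independently after the ads are sent. Given the ads, votes are independent. By the argument of Lemma 1, the expected vote share is at most $\Gamma_k$. If $\Gamma_k<q$, Hoeffding's (1963) inequality bounds the odds in every campaign by $e^{-2n(q-\Gamma_k)^2}$.

It matters that the challenger cannot predict the views. For fixed $k\ge2$, the expected number of pairs of voters with the same view is
$$\binom n2\binom{n-2}{k-1}\Big/\binom{n-1}k^2=O(n^{1-k}).$$
With high probability, then, no voter's view contains another's. A committed challenger who knew the views would do as well as under private advertising (Babichenko et al., 2022, Corollary 10).

### No Voters at the Status Quo

If bliss points are spread evenly around the status quo, the margin is zero and Corollary 1 does not apply. Transparency then works gradually.

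**Proposition 3.** *Let $x$ be uniform on $[-1,1]$, preferences quadratic, sampling uniform, and $q=1/2$. Let $n$ be even and $v_i=-1+(2i-1)/n$. The best odds are at most $K'/\sqrt{k+1}$ for an absolute constant $K'$. For each $k$ and all sufficiently large $n$, they are at least $1/(4\sqrt{k+1})$.*

### Elections That Are Winnable in Public

Random transparency limits the value of voter data in these elections too. Take any campaign in the Euclidean environment with uniform sampling. Instead of delivering its ads to their audiences, show each voter the ads of $k+1$ audiences drawn uniformly without regard to her own.

Beliefs at each view are unchanged. The vote share moves from the average of $f_U(C_U)$ to the average of $f(C_U)$. Each $C_U$ is cut out by an affine half-space, and these have VC dimension $d+1$. By (3), the challenger almost surely loses at most $K\sqrt{(d+1)/(k+1)}$ of the vote by giving up targeted delivery altogether.

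### Distributive Politics

Small samples do not work when a policy can treat every audience separately. Let $x$ be uniform on $\{x\in\mathbb R^n_+:\sum_ix_i\le1\}$, and let audience $i$ have net payoff $x_i-3/n$, with $n\ge6$.

The convincible sets are those with at most $s=\lceil n/3\rceil-1$ members, and Assumption 1 holds. Hence $\Gamma_k=\min\{1,s/(k+1)\}$. By Theorem 1, a simple-majority election remains winnable until each voter sees about two-thirds of all ads.

### Limits of the Analysis

Part 1 of Theorem 1 holds, with the same proof, when voters see different numbers of ads. The constructions use equal numbers, and I have not established the converse without that assumption. Outside the one-dimensional environment, I have shown that commitment is irrelevant for whether the challenger can win, under the conditions of Theorem 1, but not that it is irrelevant for his odds.

The equilibria of Lemma 2 use intricate ads, and a challenger restricted to simple ones might be stopped with less transparency. The impossibility results allow any ads. They do rely on expressive Bayesian voting, and on each sampled ad being shown together with its audience.

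## Appendix

### Proof of Proposition 1

Let $g_U=\big(p(\{L\},U)-p(\{R\},U)\big)^+$, so that $\sum_Ug_U=\Gamma-r$. Call $U$ *left-leaning* if $g_U>0$, and define *right-leaning* symmetrically.

**Upper bound.** Fix a campaign with winning event $W$, and write $I(q)=[a,b]$. By Lemma 1, each $C_U$ is almost surely $\varnothing$, $\{L\}$ or $\{R\}$. Define
$$G=\frac1{\Gamma-r}\sum_Ug_U\mathbf 1\{C_U=\{L\}\}\in[0,1].$$
The vote share is at most $r+(\Gamma-r)G$. So $G>(q-r)/(\Gamma-r)$ on $W$.

For every $U$ we have $\mathbb E[\alpha_L\mathbf 1\{C_U=\{L\}\}]\ge0$, and hence $\mathbb E[\alpha_LG]\ge0$. Let $w(x)=\mathbb P(W\mid x)$. Since $\alpha_L<0$ on $(0,1]$,
$$\frac{q-r}{\Gamma-r}\int_0^1|\alpha_L|\,w\,d\mu_0\le\mathbb E[\alpha_L^-G]\le\mathbb E[\alpha_L^+G]\le\int_{A_L}\alpha_L\,d\mu_0 .$$

I claim that $\int_0^1w\,d\mu_0\le\mu_0([0,b])$. This is trivial if $b=1$. Otherwise $b>0$ and the first constraint in (4) binds, so
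$$\int_0^1|\alpha_L|\,\big(w-\mathbf 1_{[0,b]}\big)\,d\mu_0\le0 .$$
Because $|\alpha_L|$ is increasing on $[0,1]$,
$$\big(|\alpha_L(x)|-|\alpha_L(b)|\big)\big(w(x)-\mathbf 1_{[0,b]}(x)\big)\ge0\quad\text{on }[0,1].$$
Integrating this inequality and using $|\alpha_L(b)|>0$ proves the claim. Symmetrically, $\int_{-1}^0w\,d\mu_0\le\mu_0([a,0])$.

**Lower bound.** Write $[a',b']=I(q+\eta)\cap(A_L\cup A_R)$. Arrange the left-leaning views as consecutive arcs, of lengths $g_U$, on a circle of circumference $\Gamma-r$. Draw an arc of length $q-r$ uniformly at random, independently of $x$, and *select* every view whose arc meets it.

Almost surely, the selected views have $\sum g_U>q-r$. Each view is selected with probability at most $(q-r+\eta)/(\Gamma-r)$. Select right-leaning views symmetrically, and consider the following briefing.

- If $x\in A_R\setminus\{0\}$, tell every view "right," except that selected left-leaning views are told "left" when $x\le b'$.
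- If $x\in A_L\setminus\{0\}$, tell every view "left," except that selected right-leaning views are told "right" when $x\ge a'$.
- Otherwise, tell every view "neither."

A left-leaning view hears "left" almost everywhere on $A_L$. On $(0,b']$ it hears "left" with probability at most $(q+\eta-r)/(\Gamma-r)$, and it never does elsewhere. By (4), its left voters approve after this signal. Any other view hears "left" only on $A_L$, so its left voters approve as well. Symmetrically, right voters approve after "right."

On $(0,b']$, the vote share is therefore $r$ plus the sum of $g_U$ over the selected views, which exceeds $q$. The symmetric statement holds on $[a',0)$. The briefing has odds at least $\mu_0([a',b'])$, and Theorem 3 completes the proof. ∎

### Proof of Proposition 2

The ceiling $\Gamma_0$ is the mass of types $v$ with $\{v\}\in\mathcal C$. Subsets of convincible sets are convincible, so $\Gamma(p)\le\Gamma_0$.

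For each view, choose a type $\hat v(U)$ minimizing $\|f_U-H_v\|_\infty$. Consider a voter of type $v$. The distribution $f_U$ differs from the empirical distribution of her $k$ draws by at most $1/(k+1)<\beta/4$ in each coordinate. By Hoeffding's inequality and a union bound, that empirical distribution is within $\beta/4$ of $H_v$ in each coordinate, except with probability at most $2|V|e^{-\beta^2k/8}$. Outside this exceptional event, $\|f_U-H_v\|_\infty<\beta/2$, so $\hat v(U)=v$.

Assign to view $U$ the set $\{\hat v(U)\}$ if it is convincible, and the empty set otherwise. This gives the lower bound on $\Gamma(p)$, which exceeds $q$ for large $k$ when $\Gamma_0>q$.

Finally, every voter with view $U$ belongs to an audience in $U$. So no view has mass above $(k+1)/n$, and part 2 of Theorem 1 applies for large $n$. ∎

### Proof of Proposition 3

**Upper bound.** Fix a campaign with winning event $W$. Let $\theta_U=\min\{|v|:v\in C_U\}$, with $\theta_U=1$ if $C_U$ is empty. Almost surely $C_U$ lies on one side of $0$, so
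$$f(C_U)\le\frac12-\frac{\theta_U}2+\frac1{2n}.$$
The sets $C_U$ are cut out by half-lines, which have VC dimension $2$. By (3), the vote share exceeds the average of $f(C_U)$ over views by at most $K\sqrt{2/(k+1)}$. Since $n\ge k+1$, on $W$ the average of $\theta_U$ is at most
$$\theta=\frac{2\sqrt2K+1}{\sqrt{k+1}}.$$

I show that $\mathbb P(W)\le22\theta$. This is trivial if $2\theta\ge1$, so suppose $2\theta<1$. On $W$, at least half of the views have $\theta_U\le2\theta$.

Whenever $\theta_U\le2\theta$, some type with $|v|\le2\theta$ approves. Then
$$\mathbb E[x^2\mid m_U]\le2v\,\mathbb E[x\mid m_U]\le4\theta\sqrt{\mathbb E[x^2\mid m_U]},$$
so $\mathbb E[x^2\mid m_U]\le16\theta^2$. By Markov's inequality, $\mathbb P(|x|\le8\theta\mid m_U)\ge3/4$. The prior probability of $|x|\le8\theta$ is at most $8\theta$, so $\mathbb P(\theta_U\le2\theta)\le32\theta/3$. Averaging over views gives $\mathbb P(W)/2\le32\theta/3$, as required.

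**Lower bound.** Now put $\theta=1/(4\sqrt{k+1})$. Let $S$ be a sum of $k+1$ independent fair signs. Since $\mathbb ES^4\le3(k+1)^2$, Hölder's inequality gives
$$\bar\Gamma_k=\frac12+\frac{\mathbb E|S|}{2(k+1)}\ge\frac12+\frac1{2\sqrt{3(k+1)}}>\frac12+\theta .$$
By Lemma 3, $\Gamma_k>1/2+\theta+1/n$ for large $n$.

Tell each view with a right majority whether $x\in[-\theta,2\theta]$, and tell every other view whether $x\in[-2\theta,\theta]$. Conditional on the first event, $x$ has mean $\theta/2$ and second moment $\theta^2$, so all types $v\ge\theta$ approve. Conditional on the second, all types $v\le-\theta$ approve.

Types with $|v|<\theta$ have mass at most $\theta+1/n$. So when $|x|\le\theta$, the vote share is at least $\Gamma_k-\theta-1/n>1/2$. This event has probability $\theta$, and Theorem 3 applies because $\ell=r=q$. ∎
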